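# Completing a joint PMF from projections without genericity: finite-precision identifiability almost up to the parameter count

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low-rank joint probability mass function (PMF) can be identified from its third-order marginals. The known guarantees at high rank assume that the conditional PMFs are drawn from a continuous distribution, so they do not cover parameters that take finitely many values. We remove this assumption, and we raise the admissible rank to a fraction $1-\varepsilon$ of the parameter-counting limit. It suffices to draw the entries of the factor matrices independently from $q$ levels and normalize the columns, where $q$ depends only on $\varepsilon$. With exponentially small failure probability, the marginals of a large model then determine it for every prior on the latent variable. With two levels, identifiability still holds up to a constant fraction of the limit. The proof bounds the codimension of the non-identifiable parameters, using an inequality from additive combinatorics.

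## I. Introduction

Suppose that $N$ discrete random variables, with alphabet sizes $I_1,\dots,I_N$, are observed only a few at a time, as happens with product ratings. Their joint PMF cannot be estimated directly, but the PMFs of triples can. If the joint PMF has a non-negative Canonical Polyadic Decomposition (CPD) with $F$ terms, how large can $F$ be before the triples stop determining it?

Kargas and Sidiropoulos [1] posed this question. Their almost-sure guarantee requires $F\le (I_1-1)(I_2-1)$, a bound that does not grow with $N$. Put $m=\sum_n(I_n-1)$. Kargas, Sidiropoulos and Fu [2] reached ranks of order $m^2$, and Flores, Usevich and Brie [3] improved the bound using [4]. These arguments use only the triples that cross a partition of the variables into three sets. Such triples carry at most $(m/3+1)^3$ numbers, which limits the rank to about $m^2/27$. Counting all triples gives a limit $F^\star$ that approaches $m^2/6$ for many variables with a common alphabet. For unconstrained tensors, generic identifiability is known close to the corresponding limit [4]–[6].

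All these results exclude an unspecified set of measure zero. The models that can be written with a fixed number of digits also have measure zero, so these results do not certify any of them. Deterministic conditions, such as Kruskal's [7], [8] or the compound-matrix condition of [1], do apply to such models, but only for $F=O(m)$. The closest work on discrete random factors proves linear independence of the rank-one terms [9], [10], which is weaker than uniqueness. Efficient algorithms for random third-order tensors recover the components approximately up to rank about $m^{3/2}$; see [11], [12].

We prove exact, global identifiability for **discrete** random factors whenever $F\le F^\star-\varepsilon m^2$. The number of levels per entry depends only on $\varepsilon$. Continuous distributions are a special case. There, for many variables, the rank is larger than in [2], [3] by a factor of at least $9/2-O(\varepsilon)$. For two-valued entries we reach the optimal order $m^2$. We know of no earlier uniqueness theorem at quadratic rank for factors with a bounded number of levels, even when $N=3$.

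The proof shows that a failure of uniqueness imposes on the order of $tm$ algebraic conditions on some $t$ of the components. This is enough to offset the degree of those conditions. We borrow Bézout-type degree bounds [13], Petridis's proof of Plünnecke's inequality [14], whose linear form is due to Lecouvey [15], and the splitting and toric degeneration techniques of [16], [17].

### A. Notation

Vectors are lowercase, and $X=[x_1,\dots,x_t]$ is the matrix with columns $x_f$. The tensor product is $\otimes$. The product of two vectors of equal length is taken entrywise, and a vector is *invertible* if it has no zero entry. For subspaces $L,U$, the span of all products is $LU$, and $U^k$ is the $k$-fold product. A random variable is *$q$-spread* if it takes no single value with probability above $1/q$.

## II. Algebraic Preliminaries

### A. Degree and probability

Varieties may be reducible, and the degree is the sum of the degrees of the components. We use the following facts [13]. Degree is submultiplicative under intersections and products. It does not increase on passing to the closure of a linear image. Any set of equations of degree at most $d$ in $n$ unknowns defines a variety of degree at most $d^n$.

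In particular, the $k\times t$ matrices of rank at most $r$ form a variety of degree at most $2^{kt}$, being a projection of $\{X=PQ\}$. For $r\le\min(k,t)$, its codimension is $(k-r)(t-r)$.

The first lemma is a standard form of the Schwartz–Zippel bound.

**Lemma 1.** *Let $\mathcal B\subset\mathbb C^n$ have codimension at least $k$, and let $\xi$ have independent $q$-spread entries. Then $\mathbb P(\xi\in\mathcal B)\le q^{-k}\deg\mathcal B$.*

*Proof.* Use induction on $n$, treating each irreducible component separately. If the first coordinate is constant on the component, fixing it costs a factor $1/q$ and lowers the codimension by one. Otherwise every slice has codimension at least $k$ in $\mathbb C^{n-1}$ and no larger degree. ∎

### B. Nearly generic matrices

Let $\Omega\supset\mathbb C$ be an algebraically closed field. For an array $u$ over $\Omega$, let $h(u)$ be the transcendence degree of $\mathbb C(u)$ over $\mathbb C$, and put $h(u\mid v)=h(u,v)-h(v)$. The *deficiency* $\operatorname{def}(u)$ is the number of entries of $u$ minus $h(u)$. Passing to a subarray does not increase it.

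A point on a complex variety of codimension $k$ has deficiency at least $k$, with equality at the generic point if the variety is irreducible. As $\partial$ ranges over the derivations of $\Omega$ that vanish on $\mathbb C(v)$, the arrays $\partial u$ form an $\Omega$-space of dimension $h(u\mid v)$.

**Lemma 2.** *Let $P$ be a space of complex forms of degree $d$ in $n\le m$ variables, with $\dim P\ge t+\gamma m^d$ and $\gamma>0$. For $X\in\Omega^{n\times t}$, the evaluations of $P$ at the columns of $X$ have rank at least $t-\operatorname{def}(X)/(\gamma m)$.*

*Proof.* Suppose that evaluation at $x_f$ is a combination of the earlier evaluations. Then at least $\gamma m^d$ independent forms with coefficients in $\mathbb C(x_1,\dots,x_{f-1})$ vanish at $x_f$.

Write $h(x_f\mid x_1,\dots,x_{f-1})=n-k_f$, and choose $n-k_f$ coordinates of $x_f$ that are algebraically independent over this field. No nonzero form in those coordinates alone vanishes at $x_f$. At most $k_fm^{d-1}$ monomials involve another coordinate, so $k_f\ge\gamma m$. Finally, $\sum_fk_f=\operatorname{def}(X)$. ∎

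### C. Products of subspaces

The next lemma adapts the argument of [14], [15].

**Lemma 3.** *Let $L,U\subset\Omega^n$, where $U$ contains an invertible vector and $\dim LU\le\dim L+e$. For every $\kappa>1$ there is $L'\subset L$, of codimension at most $e/(\kappa-1)$, such that $\dim L'UC\le\kappa\dim L'C$ for every subspace $C$.*

*Proof.* Choose $L'\subset L$ to maximize $\kappa\dim L'-\dim L'U$. Since $\dim L'U\ge\dim L'$, comparison with $L$ gives the codimension bound. For every $L''\subset L'$, maximality gives
$$\dim L'U-\dim L''U\le\kappa(\dim L'-\dim L'').$$

Now use induction on $\dim C$. Write $C=C_0+\Omega c$ and take $L''=\{l\in L':cl\in L'C_0\}$. Then $\dim L'C-\dim L'C_0=\dim L'-\dim L''$. Multiplication by $c$ maps $L'U/L''U$ onto $L'UC/L'UC_0$, so the displayed inequality completes the step. ∎

Call two positions *$U$-equivalent* if the corresponding coordinate functionals on $U$ are proportional.

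**Lemma 4.** *Let $U\subset\Omega^n$ contain an invertible vector. Let $\mathcal X,\mathcal Y$ be sets of positions, with no member of one $U$-equivalent to a member of the other. If $U^3$ projects onto $\Omega^{\mathcal X}$ and onto $\Omega^{\mathcal Y}$, then $U^7$ projects onto $\Omega^{\mathcal X\cup\mathcal Y}$.*

*Proof.* Fix $i\in\mathcal X$ and an invertible $u\in U$. For $j\in\mathcal Y$, choose $u_j\in U$ vanishing at $i$ but not at $j$. Also choose $p_j\in U^3$ whose restriction to $\mathcal Y$ is the indicator of $j$. Subtracting a combination of the $u_jp_j$ from $u^4$ gives a vector that vanishes on $\mathcal Y$ but not at $i$. Multiply it by an element of $U^3$ that isolates $i$ within $\mathcal X$. Positions in $\mathcal Y$ are treated symmetrically. ∎

## III. Problem Formulation and Main Results

The latent variable model has a prior $\lambda$ and factor matrices $A_n$ of size $I_n\times F$ whose columns sum to one. Here $N\ge3$ and $I_n\ge2$. The third-order marginals are
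$$\sum_{f=1}^F\lambda_f\,A_i(:,f)\otimes A_j(:,f)\otimes A_k(:,f),\qquad i<j<k. \tag{1}$$

Stack the first $I_n-1$ entries of each $A_n(:,f)$ into $x_f\in\mathbb C^m$. Knowing (1) is equivalent to knowing $\sum_f\lambda_fp(x_f)$ for all monomials $p$ of degree at most three with at most one factor from each variable. There are $D=1+e_1+e_2+e_3$ such monomials, where $e_j$ is the $j$-th elementary symmetric function of the numbers $I_n-1$. Put
$$F^\star=\frac{D}{m+1}.$$

We call the factors **identifiable** if the following holds for *every* $\lambda$ without zero entries: any complex model with at most $F$ terms, with columns summing to one, and with the marginals (1), is a permutation of the given model. In particular, the marginals then determine the joint PMF among all PMFs of non-negative rank at most $F$.

We consider two ways of sampling the factors.

1. **Normalized sampling.** Fill the $A_n$ with independent, positive, $q$-spread random variables, and scale each column to sum to one.
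2. **Direct sampling.** Take the entries of $X=[x_1,\dots,x_F]$ to be independent and $q$-spread.

The entries need not be identically distributed. The simulations in [1] use normalized sampling with uniform entries on $(0,1)$. Uniform entries on $\{1,\dots,q\}$ are another example.

**Theorem 1.** *For every $\varepsilon>0$ there are $c_0>0$, $q_0$ and $m_0$ with the following property. Suppose that $m\ge m_0$, $q\ge q_0$ and*
$$F\le F^\star-\varepsilon m^2 .$$
*Under either sampling scheme, the factors are identifiable with probability at least $1-q^{-c_0m}$. If the entries have no atoms, this probability is one.*

The number of variables and the alphabet sizes are otherwise arbitrary. For equal alphabets, $e_3\ge m^3/27$, so the rank condition can be written as $F\le(1-\varepsilon)F^\star$ after renaming $\varepsilon$.

**Theorem 2.** *For every $\beta<1$ there is $c_1>0$ such that the following holds for equal alphabets and all large $m$. Use normalized sampling with entries that take no value with probability above $\beta$. If $F\le c_1m^2$, the factors are identifiable with probability at least $1-e^{-c_1m}$.*

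The rank in Theorem 1 is asymptotically optimal. If $F>F^\star$, every nonempty fibre of the polynomial map $\mathbb C^{F(m+1)}\to\mathbb C^D$ is infinite. By the constant rank theorem, almost every valid parameter then shares its marginals with other valid parameters.

The exponent in the failure probability also has the right order. For uniform entries on $q$ levels and $F\ge2$, two components coincide with probability at least $q^{-2m}$.

## IV. Matching Two Decompositions

This section shows that, outside a set of large codimension, two decompositions agree in almost all their terms modulo a small subspace. Section V turns this into exact agreement.

### A. Grouping the variables

Put $\eta=\varepsilon/7$. From now on, constants may depend on $\eta$, and $m$ is large.

Make each variable with at least $\eta m$ coordinates a group. Pack the other variables into groups of between $\eta m$ and $2\eta m$ coordinates. Add the remainder, of size below $\eta m$, to any group. This gives $G\le1/\eta$ groups, of sizes $m_a\ge\eta m$.

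At most $2\eta m^2$ pairs of coordinates from different variables now share a group. Hence the number $\tau$ of triples of coordinates from three different groups is at least $e_3-2\eta m^3$. Let $\pi_a$ count the pairs of coordinates from two different groups other than $a$. Since $F^\star\le e_3/m+m$ and $\tau\le m\pi_a$, we obtain
$$F\le\tau/m-4\eta m^2\le\pi_a-4\eta m^2\qquad\text{for every }a. \tag{2}$$
In particular, $G\ge3$ and $F\le m^2/6$.

Write $x^a$ for the part of $x$ in group $a$, and define
$$\phi(x)=(x^a\otimes x^b\otimes x^c)_{a<b<c}.$$
A *block subspace* is a sum $E=\bigoplus_aE^a$ with one summand in each group. A bar denotes reduction modulo $E$.

We say that $y$ is **matched to $x$ modulo $E$** if $\bar y^a=\sigma_a\bar x^a$ for all $a$, for scalars whose product $\sigma_a\sigma_b\sigma_c$ has the same value $\sigma$ for all triples of distinct groups. Then $\phi(\bar y)=\sigma\phi(\bar x)$. A match persists, with the same scalars, when $E$ is enlarged.

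### B. The Jacobian at nearly generic points

**Lemma 5.** *For every $\nu>0$ there is $K$ such that the following holds for large $m$. Divide $m$ coordinates into at most $1/\eta$ groups of any sizes, and let $t\le\tau/m-\eta m^2$. For every $X\in\Omega^{m\times t}$,*
$$\operatorname{rank}\,[d\phi(x_1),\dots,d\phi(x_t)]\ge(1-\nu)tm-K\operatorname{def}(X).$$

*Proof.* Call a matrix of quadratic forms in $X$ *$K$-robust* if its nullity is always at most $K\operatorname{def}(X)$. Equivalently, for each $k$, the locus of nullity at least $k$ has codimension at least $k/K$. We use two rules.

- A block-diagonal matrix with robust blocks is robust, with the sum of their constants. The blocks may share variables.
- Rescale variables and columns by powers of $\zeta$, and suppose that the limit at $\zeta=0$ exists and is $K$-robust. Then the original matrix is $K$-robust. Indeed, the loci in question form a closed family of cones, so their dimension is upper semicontinuous in $\zeta$.

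*Reduction to boxes.* Put $\theta=\min(\eta^2,\nu\eta/4)$ and $w=\lfloor\theta m\rfloor$. Cut each group into *cells* of $w$ coordinates. Discard the fewer than $w$ coordinates left in each group, together with the rows and columns involving them.

Let $k$ be the number of cells. A *box* is a set of three cells in different groups. If there are $n_0$ boxes, then
$$\tau-\eta m^3/2\le n_0w^3\le m^3/6 .$$
Therefore $kt\le mt/w\le(1-3\eta)n_0w^2$.

Give each $f$ an ordered box $(i,j,l)$, using each ordered box at most $\lceil t/(6n_0)\rceil$ times. Scale $x_f$ by $1$ on cells $i,j$, by $\zeta$ on cell $l$, and by $\zeta^2$ elsewhere. Delete the derivatives at $x_f$ in the directions of $i,j,l$. In total, at most $tw(3+1/\eta)\le\nu tm$ columns have been removed.

Consider the derivatives at $x_f$ in the directions of another cell $u$, divided by their lowest power of $\zeta$. Their limits are supported on a single box:

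- $\{u,j,l\}$ if $u$ lies in the group of $i$;
- $\{u,i,l\}$ if $u$ lies in the group of $j$;
- $\{u,i,j\}$ otherwise.

They form a *fibre*: the identity on cell $u$, tensored with the parts of $x_f$ in the other two cells. Different $u$ give different boxes. Thus the limit is block diagonal, and the fibres within one box involve disjoint variables.

Suppose that the cells of a box lie in groups with $k_1,k_2,k_3$ cells. At most $2(k-k_2-k_3)+4k_1$ ordered boxes produce a fibre along its first cell. Summing over the three directions gives $6k$. So each box contains at most $kt/n_0+6k\le(1-\eta)w^2$ fibres.

*One box.* Write the box as $U\otimes V\otimes W$, with $n_1,n_2,n_3$ fibres along $U,V,W$. Split each factor into two coordinate subspaces. By scaling variables to zero, send the $U$-fibres into $U\otimes V\otimes W_1$ and the $V$-fibres into $U\otimes V\otimes W_2$. Each $W$-fibre splits between these halves, which can now be treated separately.

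In the first half, send the $U$-fibres into $V_1$ and the $W_1$-fibres into $V_2$. In the second, send the $V$-fibres into $U_1$ and the $W_2$-fibres into $U_2$. This leaves four blocks. Each is an identity matrix of size at most $w$, tensored with a Khatri–Rao matrix. These Khatri–Rao matrices have $n_1,n_3,n_2,n_3$ columns, lying respectively in
$$V_1\otimes W_1,\qquad U\otimes V_2,\qquad U_1\otimes W_2,\qquad U_2\otimes V.$$

Choose $\dim U_2=\dim V_2=\lceil n_3/w+\eta w/4\rceil$, and let $w_1$ be the complementary dimension. Then $ww_1\ge n_1+n_2+3\eta w^2/4-w$. Choose $\dim W_1=\lceil(n_1+\eta w^2/4)/w_1\rceil$. For large $w$, each Khatri–Rao matrix has at least $\eta w^2/4$ more rows than columns. By Lemma 2 with $d=2$, each block is robust with a bounded constant. The number of blocks is bounded too. ∎

### C. Matching at nearly generic points

**Proposition 1.** *For every $\rho>0$ there is $\delta>0$ such that the following holds for large $m$. Suppose that $1\le t\le F$, $t'\le t$, and*
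$$\sum_{f=1}^t\phi(x_f)=\sum_{g=1}^{t'}\phi(y_g) \tag{3}$$
*over $\Omega$, with $\operatorname{def}(X)\le\delta tm$. Then, modulo a block subspace of dimension at most $\rho t/m$, at least $(1-\rho)t$ of the $y_g$ are matched to distinct $x_f$.*

*Proof.* Consider any sequence of instances with $m\to\infty$ and $\operatorname{def}(X)=o(tm)$. It suffices to obtain $t-o(t)$ matches modulo a subspace of dimension $o(t/m)$. We do not assume that $t\to\infty$.

*Step 1: few parameters remain once most rows are known.* Put $Z=[X\ Y]$ and $s=\lfloor\eta m\rfloor$. Let $S$ be either empty or a set of $s$ coordinates in one group. The subscript $-S$ means that these coordinates are deleted. Let $T$ be the common value in (3).

By (2), Lemma 5 applies to $X_{-S}$ for every fixed $\nu$. Its Jacobian therefore has nullity $o(tm)$. Applying derivations gives
$$h(T_{-S})\ge t(m-|S|)-o(tm).$$
Also, $T_{-S}$ is a polynomial function of $Y_{-S}$. Taking $S=\emptyset$ shows that $t'=t-o(t)$ and $\operatorname{def}(Y)=o(tm)$. For $|S|=s$,
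$$h(Z_{-S})\le h(X_{-S})+h(Y_{-S}\mid T_{-S})\le t(m-s)+o(tm).$$
Since $h(Z)\ge h(X)$, the rows in $S$ must supply the rest:
$$h(Z_S\mid Z_{-S})\ge ts-o(tm). \tag{4}$$

*Step 2: quadratic spans.* Let $z_v\in\Omega^{t+t'}$ be row $v$ of $Z$. Give this space the bilinear form with sign $+$ on the $x$-positions and sign $-$ on the $y$-positions. Let $M_a$ be spanned by the products $z_uz_v$ with $u,v$ in two different groups other than $a$.

By (3), every row of group $a$ lies in $M_a^\perp$. This space is defined by the other groups, so (4) gives $\dim M_a^\perp\ge t-o(t)$.

On the other hand, by (2) and Lemma 2, the projections of $M_a$ to the $x$-positions and to the $y$-positions both have dimension $t-o(t)$. This remains true if we omit the at most $\eta m^2$ generators involving a set $S$. Consequently
$$\dim M_a=t+o(t),\qquad\dim M_a^\perp=t+o(t). \tag{5}$$
Moreover, each of the two projections has a kernel of dimension $o(t)$ on $M_a^\perp$.

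*Step 3: a subspace that barely expands.* Fix a group $a$ and a set $S=\{v_1,\dots,v_s\}$ in it. Let $\mathbb K_j$ be the field generated over $\mathbb C$ by the rows other than $v_j,\dots,v_s$. Let $d_j$ be the transcendence degree of $z_{v_j}$ over $\mathbb K_j$. Then $d_j\le\dim M_a^\perp$.

For $b\ne a$, let $M_{b,j}$ be spanned by the generators of $M_b$ that avoid $v_{j+1},\dots,v_s$. Put $r_{b,j}=\dim M_{b,j}-\dim M_{b,j-1}$. Step 2 gives $\sum_jr_{b,j}=o(t)$. With (4) and (5), this yields
$$\sum_{j=1}^s\Big(\dim M_a^\perp-d_j+m\sum_{b\ne a}r_{b,j}\Big)=o(tm).$$
All terms are non-negative. We can therefore fix $j$ with $d_j=t+o(t)$ and with $r_{b,j}=o(t/m)$ for all $b$.

Put $v=v_j$ and $L=\{\partial z_v\}$, where $\partial$ ranges over the derivations vanishing on $\mathbb K_j$. Then $L\subset M_a^\perp$ and $\dim L=d_j$. By Step 2, both projections of $L$ have dimension $t-o(t)$.

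Consider linear forms $\ell$ over $\Omega$ in the coordinates outside groups $a,b$. Those with $z_v\ell(Z)\in M_{b,j-1}$ form a subspace $\Lambda_{ab}$ of codimension $r_{b,j}$. Put $U_b=\{\ell(Z):\ell\in\Lambda_{ab}\}$. For such a form, write
$$z_v\sum_u\ell_uz_u=\sum_i\gamma_ip_i,$$
where the $p_i$ are the generators of $M_{b,j-1}$. The $z_u$ and the $p_i$ have entries in $\mathbb K_j$. Differentiating gives
$$(\partial z_v)\,\ell(Z)=\sum_i(\partial\gamma_i)p_i-z_v\sum_u(\partial\ell_u)z_u\in M_b .$$
Hence
$$\dim LU_b\le t+o(t)\qquad(b\ne a). \tag{6}$$

*Step 4: the block subspace.* Carry out Step 3 for every $a$. Each $\Lambda_{ab}$ has an annihilator of dimension $o(t/m)$ in the coordinates outside $a,b$. Let $E$ be the smallest block subspace containing all these annihilators. Then $\dim E=o(t/m)=o(m)$.

For a group $c$, reduction modulo $E^c$ can be written as $\bar x^c=x'+Rx''$, where $x''$ consists of $\dim E^c$ coordinates and $x'$ of the others. The matrix $X^c$ is recovered from $\bar X^c$, $R$ and $X''$. Thus
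$$\operatorname{def}(\bar X^c)\le\operatorname{def}(X)+m\dim E=o(tm),$$
and likewise for $Y$.

Apply Lemma 2 to all cubic forms on the quotient. After discarding $o(t)$ positions, the $\bar x_f^c$ impose independent conditions on cubics for every $c$, and so do the $\bar y_g^c$. In particular, each of these families consists of nonzero, pairwise non-proportional vectors.

Restrict $L$ and the $U_b$ to the retained positions. This preserves (6) and the estimates for $L$. For $c\ne a,b$, the space $\Lambda_{ab}$ contains all forms on group $c$ that vanish on $E^c$. Therefore $U_b$ contains an invertible vector. Also, $U_b^3$ projects onto all the retained $x$-positions, and onto all the retained $y$-positions.

*Step 5: matching.* Fix $a$ and $\kappa>1$. Apply Lemma 3 successively to the spaces $U_b$, each time starting from the subspace just obtained. By (6), the final subspace $L'$ has codimension $o(t)$ in $L$.

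Put $U=\prod_{b\ne a}U_b$. Remove the factors $U_b^7$ from $L'U^7$ in reverse order. For each one, use the inequality of Lemma 3 seven times and then pass to the preceding, larger subspace. This gives
$$\dim L'U^7\le\kappa^{7G}\dim L\le\kappa^{7G}t+o(t).$$

A general vector of $L'$ is nonzero on a set $\mathcal X$ of $t-o(t)$ $x$-positions and on a set $\mathcal Y$ of $t-o(t)$ $y$-positions. Let $\mathcal Y'$ consist of the members of $\mathcal Y$ that are not $U$-equivalent to any member of $\mathcal X$. Lemma 4 gives
$$|\mathcal X|+|\mathcal Y'|\le\dim L'U^7.$$
As $\kappa>1$ was arbitrary, all but $o(t)$ indices $g$ are $U$-equivalent to a retained index $f$.

Such a pair is also $U_b$-equivalent for each $b$, because the other factors of $U$ contain invertible vectors. So for each $b\ne a$ there is one scalar $\sigma_{ab}$ with
$$\bar y_g^c=\sigma_{ab}\,\bar x_f^c\qquad\text{for all }c\ne a,b. \tag{7}$$

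All but $o(t)$ indices $g$ have such a partner for every $a$. The partners for $a$ and $a'$ are proportional in any third group, so they coincide by Step 4. Step 4 also shows that different $g$ have different partners.

Write $\bar y_g^c=\sigma_c\bar x_f^c$. If $G\ge4$, any two groups avoid some pair $a,b$, so (7) makes all the $\sigma_c$ equal. If $G=3$, there is only one triple of groups. In both cases $y_g$ is matched to $x_f$. ∎

### D. Matching outside a variety of large codimension

**Proposition 2.** *For $0<\rho\le\eta$ there is $\delta>0$ such that the following holds for large $m$. For each $1\le t\le F$ there is a variety $\mathcal B_t(\rho)\subset\mathbb C^{m\times t}$, of codimension at least $\delta tm$ and degree at most $2^{O(tm)}$, with this property.*

*Let $X\notin\mathcal B_t(\rho)$, and let $E$ be a block subspace with $\dim E\le\delta\min(m,t)$. Suppose that*
$$\sum_{f=1}^t\alpha_f\phi(\bar x_f)=\sum_{g=1}^{t'}\mu_g\phi(\bar y_g),\qquad t'\le t,$$
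*with all coefficients nonzero. Then $E$ can be enlarged by at most $\rho t/m$ dimensions so that at least $(1-\rho)t$ of the $y_g$ are matched to columns of $X$.*

*Proof.* First let $E=0$. After taking cube roots and rescaling the $y_g$, the relation is a point of the variety
$$\sum_f\phi(\omega_fx_f)=\sum_g\phi(y_g)$$
in the unknowns $(X,Y,\omega)$, with all $\omega_f\ne0$. This variety has degree at most $6^{3tm}$. Let $\mathcal B^0$ be the union of the following sets:

- for every $t'\le t$, the closures of those $X$-projections of its components that have codimension at least $3\delta tm$;
- the sets on which some $\lceil\rho t/(2G)\rceil$ columns of some $X^a$ have rank at most $\rho t/m$.

Sets of the second kind have codimension at least $\rho\eta^2tm/8$. For small $\delta$, therefore, $\mathcal B^0$ has codimension at least $3\delta tm$ and degree at most $2^{O(tm)}$.

Let $X\notin\mathcal B^0$, and take a component through the given relation. At its generic point, the matrix $[\omega_fx_f]$ has deficiency at most $3\delta tm+t$. For small $\delta$, Proposition 1 supplies a block subspace $E'$ of dimension at most $\rho t/m$, and at least $(1-\rho/2)t$ disjoint matched pairs. Modulo $E'$, these pairs satisfy
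$$\bar y_g^a\wedge\bar x_f^a=0\ \text{ for all }a,\qquad\phi(\bar y_g)\wedge\phi(\bar x_f)=0. \tag{8}$$

Fix the index pairs and the dimensions of the summands of $E'$. Conditions (8) are closed, and $E'$ ranges over a product of Grassmannians, which is projective. So the existence of $E'$ is a closed condition on $(X,Y)$. It therefore holds on the whole component, including the given point.

At that point, fewer than $\rho t/2$ indices $f$ have some $\bar x_f^a=0$, because $X$ avoids the sets of the second kind. For every other pair, (8) gives a match.

For general $E$, put $r=\lfloor\delta\min(m,t)\rfloor$ and let $\mathcal B_t(\rho)$ be the closure of
$$\mathcal B^0+\{\text{matrices of rank at most }r\}.$$
Its codimension is at least $3\delta tm-r(m+t)\ge\delta tm$, and its degree is at most $2^{O(tm)}$. Let $\Pi$ be a block-diagonal projection with kernel $E$. Then $X-\Pi X$ has rank at most $r$, so $\Pi X\notin\mathcal B^0$. Apply the first case to $\Pi X$ and $\Pi Y$, and use $E+E'$. ∎

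## V. From Matching to Identifiability

### A. Excluding low-rank combinations

Let $a$ be a group and let $J\subset\{1,\dots,F\}$ be nonempty. Let $\mathcal E(a,J)$ be the event that there are nonzero numbers $\Delta_f$, $f\in J$, with
$$\operatorname{rank}\sum_{f\in J}\Delta_f\,x_f^b(x_f^c)^T\le\eta^2|J|/m\qquad\text{for all distinct }b,c\ne a. \tag{9}$$

**Proposition 3.** *There is $\delta>0$ such that the following holds for large $m$. Let $J_0\subset J$ have $t=\min(|J|,m)$ elements, and fix the columns outside $J_0$ arbitrarily. The matrices $X_{J_0}$ for which $\mathcal E(a,J)$ occurs lie in a variety of codimension at least $\delta tm$ and degree at most $2^{O(tm)}$.*

*Proof.* Put $s=|J|$. Write each matrix in (9) as $P_{bc}Q_{bc}$ with inner dimension $\lfloor\eta^2s/m\rfloor$. There are at most $(1+\eta)s\le2tm$ auxiliary unknowns $\Delta,P,Q$. The equations are cubic, so their solution variety has degree at most $3^{3tm}$.

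Take the generic point of a component on which no $\Delta_f$ vanishes identically. Suppose, for a contradiction, that $\operatorname{def}(X_{J_0})\le\delta tm$.

Order the groups other than $a$. Let $k_c$ be the total size of those preceding $c$, and let $R_c$ be the rank of the corresponding $k_c\times t$ submatrix. Then
$$(k_c-R_c)(t-R_c)\le\delta tm. \tag{10}$$
Given the auxiliary unknowns and the preceding groups, each row of group $c$ satisfies $R_c$ independent affine equations. Hence
$$\operatorname{def}(X_{J_0})\ge\sum_{c\ne a}m_cR_c-(1+\eta)s. \tag{11}$$

If $t=m$, then (10) gives $R_c\ge k_c-\sqrt\delta\,m$. Since $\sum_cm_ck_c=\pi_a$, inequality (2) shows that the right side of (11) is at least $(3\eta-\sqrt\delta)m^2$.

If $t=s<m$, let $c$ be the second group, so that $k_c\ge\eta m$. For $\delta<\eta/4$, inequality (10) forces $R_c\ge\eta t/2$. The right side of (11) is then at least $\eta^2tm/2-2t$.

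For small $\delta$, both bounds exceed $\delta tm$. ∎

### B. Proof of Theorem 1

Let $\delta_1$ be the constant of Proposition 2 for the parameter $\eta$. Choose $0<\rho\le\eta$ so small that
$$3\rho\le\delta_1,\qquad 6G(1+4G/\delta_1)\rho\le\eta^2 \tag{12}$$
for all $G\le1/\eta$. Call $X$ *good* if no event $\mathcal E(a,J)$ occurs, and $X_J\notin\mathcal B_{|J|}(\eta)\cup\mathcal B_{|J|}(\rho)$ for every nonempty $J$.

*The sampled matrix is good with high probability.* Let $\mathcal B\subset\mathbb C^{m\times t}$ have codimension at least $k$, and let $|J|=t$. Under either scheme,
$$\mathbb P(X_J\in\mathcal B)\le2^{tm}q^{-k}\deg\mathcal B. \tag{13}$$

For direct sampling, this follows from Lemma 1. For normalized sampling, condition on the last unnormalized entry $\xi_{I_n}>0$ of each column. The remaining entries are tied to $X_J$ by $tm$ quadratic equations $\xi_i=x_i\sum_j\xi_j$. These equations determine $\xi$ from $x$, because $(1-\sum_ix_i)\sum_j\xi_j=\xi_{I_n}\ne0$. The relevant $\xi$ therefore lie in a variety of dimension at most $\dim\mathcal B$ and degree at most $2^{tm}\deg\mathcal B$. Lemma 1 now gives (13).

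The columns of $X$ are independent. By Propositions 2 and 3, each excluded event has probability at most $2^{O(tm)}q^{-\delta tm}$, for its value of $t$ and a fixed $\delta>0$. There are at most $2^{O(tm)}$ events for each $t$. Indeed, $\binom Ft\le2^{tm}$, and for $t=m$ there are at most $2^F\le2^{m^2}$ sets $J$. Summing over $t\ge1$ gives a failure probability of at most $q^{-\delta m/2}$ once $q\ge q_0$.

*A good matrix is identifiable.* Fix any $\lambda$ without zero entries. Let a competing model with the same marginals have vectors $y_g$ and nonzero weights $\mu_g$, for $g\le F'\le F$.

We maintain a block subspace $E$ and assign some indices $g$ to indices $f$, so that $y_g$ is matched to $x_f$ modulo $E$. The scalars of a match are fixed when it is made. Put
$$\alpha_f=\lambda_f-\sum_{g\text{ assigned to }f}\sigma(g)\mu_g,\qquad J=\{f:\alpha_f\ne0\},\qquad t=|J|.$$
Every $f\notin J$ has received an index, so at most $t$ indices $g$ are unassigned. Moreover,
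$$\sum_{f\in J}\alpha_f\phi(\bar x_f)=\sum_{g\text{ unassigned}}\mu_g\phi(\bar y_g). \tag{14}$$

Start with $E=0$, and assign every $y_g$ that equals some $x_f$, using scalars one. If $t=0$, the two models agree up to permutation. Suppose instead that $t=t_0\ge1$.

Apply Proposition 2 to (14) with parameter $\rho$. This assigns at least $(1-\rho)t_0$ vectors $y_g$, none of which equals a column of $X$. At most $\rho t_0$ remain unassigned, and $\dim E\le\rho t_0/m$.

Next, as long as $t>\dim E/\delta_1$, apply Proposition 2 with parameter $\eta$. Each application assigns at least $t/2$ new indices and adds at most $t/m$ dimensions to $E$. Thus, throughout the process,
$$\dim E\le3\rho t_0/m\le\delta_1m,$$
so every application is legitimate. The process stops with $t\le\dim E/\delta_1$.

Call $(f,g)$ *clean* if $f\notin J$ and $g$ is the only index assigned to $f$. At most $t$ indices outside $J$ can have received two or more indices, so there are at least $F-2t$ clean pairs. Since $t=O(t_0/m)$, at least $(1-\rho)t_0-2t\ge t_0/2$ clean pairs have $y_g\ne x_f$.

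At most $4t$ vectors of the two models lie outside clean pairs. Enlarge $E$ to a block subspace $E^*$ containing them, with
$$\dim E^*\le(1+4G/\delta_1)\,3\rho t_0/m. \tag{15}$$

For distinct groups $a,b,c$, the marginals determine $\sum_f\lambda_f(1,x_f^a)\otimes x_f^b\otimes x_f^c$. Reduce only the last two factors modulo $E^*$. Each clean pair satisfies $\mu_g\sigma_a\sigma_b\sigma_c=\lambda_f\ne0$, so
$$\sum_{(f,g)\text{ clean}}\lambda_f\Big[(1,x_f^a)-\sigma_a(g)^{-1}(1,y_g^a)\Big]\otimes\bar x_f^b\otimes\bar x_f^c=0 .$$

The bracket does not depend on $b,c$, and it is nonzero whenever $y_g^a\ne x_f^a$. For some $a$, it is therefore nonzero on a set $J'$ of at least $t_0/(2G)$ indices. Apply a linear form that annihilates none of the nonzero brackets. This gives nonzero coefficients $\Delta_f$, $f\in J'$, with
$$\sum_{f\in J'}\Delta_f\,\bar x_f^b\otimes\bar x_f^c=0\qquad\text{for all distinct }b,c\ne a.$$

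Before reduction, each of these matrices has rank at most $\dim E^*$. By (12) and (15), this is at most $\eta^2|J'|/m$. So $\mathcal E(a,J')$ occurs, which contradicts goodness.

Finally, entries without atoms are $q$-spread for every $q$. Letting $q\to\infty$ gives probability one. ∎

### C. Proof of Theorem 2

For equal alphabets and large $m$, we have $F^\star\ge m^2/30$. Take $q_0$ from Theorem 1 with $\varepsilon=1/60$.

By the Kolmogorov–Rogozin inequality [18], a sum of $k$ independent real random variables, each with atoms of mass at most $\beta$, has atoms of mass at most $C/\sqrt{k(1-\beta)}$, where $C$ is absolute. Fix $k$ so that this bound is at most $1/q_0$. Let $I$ be the common alphabet size. We form a coarser model in one of two ways.

- If $I\ge2k$, merge the symbols of each variable into $\lfloor I/k\rfloor$ classes of at least $k$ symbols. The coarse model follows normalized sampling with $q_0$-spread entries.
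- If $I<2k$, divide the variables into $\lfloor N/k\rfloor$ sets of at least $k$ variables. Replace each set by a binary variable whose parameter is the average of the $A_n(1,f)$ over the set. Given the other entries of its column, $A_n(1,f)$ is an injective function of its unnormalized entry, so its atoms have mass at most $\beta$. The coarse model follows direct sampling with $q_0$-spread entries.

In both cases the coarse model has $m'\ge m/(3k^2)$ coordinates, and its marginals are linear functions of (1). For $F\le m'^2/60$, Theorem 1 makes it identifiable with probability at least $1-q_0^{-c_0m'}$. On this event, any competitor has the same prior and the same coarse factors, after a permutation.

Fix an original variable $n$, and omit the coarse variable built from it. Let $\psi_f$ list the monomials of degree at most two, with factors from distinct remaining coarse variables, evaluated at component $f$.

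The $\psi_f$ are linearly independent. Otherwise, take a relation $\sum_f\Delta_f\psi_f=0$. Adding a common multiple of $\Delta_f/\lambda_f$ to one coordinate of the omitted variable would give infinitely many coarse models with the same marginals.

The marginals (1) determine $\sum_f\lambda_fA_n(:,f)\psi_f^T$, and hence they determine $A_n$. ∎

## VI. Conclusion

Third-order marginals identify a low-rank joint PMF almost up to the parameter count, and continuous randomness is not needed for this. A bounded number of levels per entry suffices, uniformly in the number of variables, the alphabet sizes and the prior.

The results are asymptotic. The constants are not optimized, so the bounds of [1]–[4] remain the relevant ones for small models, and the proof does not give an efficient algorithm. We also leave open whether two levels suffice up to $(1-o(1))F^\star$; Theorem 2 gives only the correct order.
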